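# The Exact Communication Cost of Inter-Subnet Belief Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a multiply sectioned Bayesian network update their beliefs by sending tables over linkages. Linkages were introduced to save communication, but how much communication is really needed has remained open. This paper determines it for every network and every hypertree, to first order in the number $b$ of bits of accuracy.

For almost all evidence, a hyperlink must carry about $kb$ bits in each direction, where $k$ is the generic rank of the posterior covariance between its two sides. One protocol attains $kb+O(\log b)$ on all hyperlinks at once. For a single query, the total cost is about $\ell b$, where $\ell$ is the rank of a bordered Hessian. Both results hold for all real-analytic functions. Thus Hessian ranks, which can be very weak lower bounds when messages are exact real numbers, give the exact rate when messages are bits.

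The protocols exchange virtual evidence and refine it over many rounds. With $t$ rounds the excess is $O(b/t+\log b)$ bits, and an example shows that the term $b/t$ is necessary.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [18] divides a domain among agents, which form a hypertree and share variables with their neighbors. Xiang [15] studied how belief passes from one agent to the next. His operation `UpdateBelief` breaks the table on the shared variables into small tables on *linkages*, and pays for the lighter traffic with local computation, which he then optimized. Later work removed the repeated local propagations [16] and adapted Shafer-Shenoy and lazy propagation to MSBNs [17]. All these methods send tables. They leave open the question behind linkages: how little traffic is enough?

The general form of this question goes back to Abelson [1]. If two parties compute $f(x,y)$ by exchanging real numbers that depend smoothly on their inputs, they need at least as many messages as the rank of the mixed Hessian of $f$. A bordered form of this matrix gives lower bounds for economic mechanisms [3, 7]. The Hessian method is tight for particular problems; see the recent work of Blanc et al. [2]. In general it is not. Luo and Tsitsiklis [8] considered a root of a polynomial whose coefficients are sums of the two parties' data. There the rank is bounded, while the number of real messages grows linearly with the degree. When messages are bits, nearly optimal protocols are known for special classes, notably strongly convex minimization [13].

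We determine the leading constant in the number of bits for every analytic function. Suppose that answers are wanted within $2^{-b}$. Then, for almost all inputs:

- Updating the beliefs of all agents costs $(k_e+o(1))b$ bits in each direction of a hyperlink $e$, where $k_e$ is the rank of the covariance across $e$.
- Giving all agents the answer to one query costs $(\ell_e+o(1))b$ bits in total on $e$, where $\ell_e$ is the rank of the bordered Hessian of the query across $e$.

The upper bounds are deterministic and hold on all hyperlinks simultaneously. The lower bounds allow randomization, unlimited interaction and any fixed positive probability of success. We know of no earlier characterization of this kind, even for two agents.

Several tools are borrowed. Partitioning inputs into rectangles by the Frobenius theorem comes from mechanism design [7, 12, 14]. Sending corrections of shrinking range comes from [13]. Our matching equations have the form of expectation propagation [10]. The lower bound for a single query uses Hörmander's estimate [6], and the bordered Hessian is the matrix that defines rotational curvature [11]. What is new is that a message with only $k_e$ coordinates makes the matching equations exact, and that these equations can be solved for little more than the cost of stating their solution.

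Section 2 gives the model. Section 3 shows that a few coordinates of virtual evidence can replace a whole branch of the hypertree. Section 4 turns this into a protocol for belief updating, and Section 5 treats a single query. Section 6 proves the lower bounds. Section 7 compares the result with propagation over linkages.

## 2 Overview of the Model

There are $n$ agents at the nodes of a hypertree. A distribution $P_0(v)$ over all the discrete variables is known to everyone. Agent $i$ holds a private real vector $z_i$. Each coordinate $z_a$ of $z=(z_1,\dots,z_n)$ comes with a known function $t_a(v)$ of its owner's variables. The posterior is

$$P_z(v)=P_0(v)\exp\Big(\sum_a z_at_a(v)-G(z)\Big),$$

where $G$ normalizes. Subscripts on $G$ denote partial derivatives, and sets as subscripts denote vectors and matrices of them. As is well known (compare [5]),

$$G_a=\mathbb E_z[t_a],\qquad G_{aa'}=\operatorname{Cov}_z(t_a,t_{a'}).$$

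If the $t_a$ indicate the states of a variable, then the $z_a$ are log-likelihoods of soft evidence and the $G_a$ form its posterior marginal. If the $t_a$ indicate the configurations of a clique, then the $z_a$ are the logarithms of a private table and the $G_a$ form the belief table of the clique.

Each $z_i$ ranges over a bounded open box, and $\Omega$ is the product of these boxes. Until Section 7 we use only that $G$ is real-analytic near the closure of $\Omega$. Put $\varepsilon=2^{-b}$.

**Problem Statement 1 (belief updating)** *Each agent must output $G_a(z)$ within $\varepsilon$ for each of its own coordinates $a$.*

**Problem Statement 2 (single query)** *Let $f$ be nonconstant and real-analytic near the closure of $\Omega$. Every agent must output $f(z)$ within $\varepsilon$.*

For example, $f$ may be the posterior probability of any event, or the probability of the evidence.

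A *protocol* exchanges bits along hyperlinks and may depend on $b$. Local computation is free, subject to measurability. Each hyperlink follows Yao's model [19]: the bits that have crossed it determine who speaks next on it and when the exchange ends. The behavior of either side depends only on its own inputs and on those bits. Hence the inputs that produce a given transcript on a hyperlink form a rectangle $A\times B$. A randomized protocol is a distribution over protocols. In one *round*, every agent may send a string to each neighbor.

A hyperlink $e$ splits the coordinates into sets $X$ and $Y$. We write $z=(x,y)$ accordingly.

**Definition 3 (ranks and regular inputs)** *Let*

$$k_e=\max_{\Omega}\ \operatorname{rank}G_{XY},\qquad \ell_e=\max_{\Omega}\ \operatorname{rank}M_e,\qquad M_e=\begin{pmatrix}0&f_Y^{\mathsf T}\\ f_X&f_{XY}\end{pmatrix}.$$

*An input is* **regular** *if the relevant maximum is attained there for every $e$. In Problem 2 we also require each $f_X$ and $f_Y$ to be nonzero there, unless it vanishes identically.*

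By analyticity, the regular inputs form an open set whose complement has measure zero. In particular, all the $k_e$ can be read from one covariance matrix at a random input.

We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set. Logarithms that count bits are to base 2. Constants in $O(\cdot)$ may depend on the problem and on a regular point under consideration. They never depend on $b$ or on the number of rounds.

## 3 Insight into the Interface Between Subnets

A belief table summarizes one side of a hyperlink for every input that the other side might hold. We shall use a smaller summary, which is right only for the input that the other side does hold.

Fix a regular point $z^*$. In Problem 2, assume for now that $f$ depends on both sides of every hyperlink. For a set $Z$ of coordinates, define the *view*

$$V_Z=G_Z\ \text{ in Problem 1},\qquad V_Z=(f,\ \operatorname{span}f_Z)\ \text{ in Problem 2}.$$

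In both cases $V_Z$ determines $V_{Z'}$ for $Z'\subseteq Z$. Put $\kappa_e=k_e$ in Problem 1 and $\kappa_e=\ell_e-1$ in Problem 2.

**Lemma 4** *For each hyperlink $e$ there are smooth maps $\alpha,\beta$ from a neighborhood of $z^*$ to $\mathbb R^{\kappa_e}$, and sets $S\subseteq X$, $T\subseteq Y$ of size $\kappa_e$, with the following properties. Write $K_X=\ker\partial_x\alpha$ and $K_Y=\ker\partial_y\beta$.*

*(a) $\alpha$ is a function of $V_Y$, and $\beta$ is a function of $V_X$.*

*(b) $\partial\alpha/\partial x_S$ and $\partial\beta/\partial y_T$ are invertible.*

*(c) $V_Y$ stays constant when $x$ moves tangent to $K_X$ with $y$ fixed. Likewise $V_X$ stays constant when $y$ moves tangent to $K_Y$.*

*(d) The vector fields in $K=K_X\oplus K_Y$ are closed under Lie brackets.*

Proof: In Problem 1, choose an invertible $k_e\times k_e$ submatrix $G_{ST}(z^*)$, and put $\alpha=G_T$ and $\beta=G_S$. This gives (a) and (b). Near $z^*$ the rank of $G_{XY}$ is exactly $k_e$. So $K_X$ and $K_Y$ are its left and right kernels, which gives (c). Moreover, $K$ is the kernel of the closed 2-form

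$$\omega=d\Big(\sum_{a'\in Y}G_{a'}\,dz_{a'}\Big)=\sum_{a\in X,\ a'\in Y}G_{aa'}\,dz_a\wedge dz_{a'}.$$

For fields $u,v$ in $K$ and any field $w$, we have $0=d\omega(u,v,w)=-\omega([u,v],w)$. This gives (d).

In Problem 2, let $\rho$ be the rank of the bilinear form $f_{XY}$ on $f_X^\perp\times f_Y^\perp$. Choose bases in which $f_X$ and $f_Y$ are first unit vectors. Elimination with the border then shows that $\operatorname{rank}M_e=\rho+2$. Thus $\rho+1=\kappa_e$ near $z^*$.

Pick $a'\in Y$ with $f_{a'}(z^*)\ne0$. The $x$-derivative of the map $(f,\ f_Y/f_{a'})$ has kernel

$$\{\xi\in f_X^\perp:\ \xi^{\mathsf T}f_{XY}\text{ vanishes on }f_Y^\perp\},$$

of codimension $\rho+1$. Let $\alpha$ consist of $\rho+1$ components of this map, *including $f$*, whose $x$-derivatives are independent at $z^*$. Near $z^*$, the displayed kernel is then $K_X$. Define $\beta$ symmetrically. Properties (a), (b) and (c) follow for suitable $S$ and $T$.

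For (d), let $\theta=f_Y\cdot dy$ and $\theta'=f_X\cdot dx$, so that $d\theta'=-d\theta$. Let $D=\ker\theta\cap\ker\theta'$. By the description above, $K$ consists of the $u\in D$ with $d\theta(u,D)=0$. For fields $u,v$ in $D$,

$$\theta([u,v])=-d\theta(u,v)=-\theta'([u,v]).$$

Hence a field $u$ in $D$ lies in $K$ exactly when $[u,D]\subseteq D$. By the Jacobi identity, such fields are closed under brackets. □

The next lemma is the central step. Suppose that $x'$ imitates $x$ when the other side holds $y'$, and that $y'$ imitates $y$ when the first side holds $x'$. Then each imitation also works against the true input.

**Lemma 5** *There is a box $W$ around $z^*$ such that, if $(x,y),(x',y')\in W$ satisfy*

$$\alpha(x,y')=\alpha(x',y'),\qquad \beta(x',y)=\beta(x',y'),$$

*then $V_X(x,y)=V_X(x,y')$ and $V_Y(x,y)=V_Y(x',y)$.*

Proof: By (b), there is a box $W'$ around $z^*$ on which $\alpha$ is injective in $x_S$ and $\beta$ is injective in $y_T$, the remaining coordinates being fixed. Also by (b), $K$ is at each point the graph of a linear map on the coordinates outside $S\cup T$.

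Apply the Frobenius theorem, using (d). Through every point of a small box $W$ there is an integral manifold of $K$ inside $W'$, which is a graph over a fixed box in the coordinates outside $S\cup T$. We take $W$ to project into that box.

Since $K=K_X\oplus K_Y$, the $S$-part of such a graph has zero derivative in the coordinates $Y\setminus T$. Its $T$-part has zero derivative in $X\setminus S$. The manifold through $(x',y')$ is therefore a product $X'\times Y'$ of two connected graphs.

Let $x''$ be the point of $X'$ that agrees with $x$ outside $S$. The map $\alpha(\cdot,y')$ is constant on $X'$, so $\alpha(x'',y')=\alpha(x',y')=\alpha(x,y')$. Injectivity gives $x=x''\in X'$. Likewise $y\in Y'$. Now apply (c) along $X'\times\{y\}$ and $\{x\}\times Y'$. □

For adjacent agents $i,j$, let $X_{ij}$ be the set of coordinates on the side of $i$. Applying Lemma 4 once per hyperlink, with $X=X_{ij}$, we write $\alpha_{ij},S_{ij}$ for $\alpha,S$, and $\alpha_{ji},S_{ji}$ for $\beta,T$.

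**Definition 6 (virtual evidence)** *Let $z^0$ be a point known to all agents. A* **message** *$m_{ij}\in\mathbb R^{\kappa_e}$ stands for the* **virtual evidence** *$[m_{ij}]$ on $X_{ij}$, which equals $m_{ij}$ on $S_{ij}$ and $z^0$ elsewhere. Define the full input vectors*

$$w_i=\big(z_i,\ [m_{li}]\text{ for all neighbors }l\text{ of }i\big),\qquad w_{ij}=w_{ji}=\big([m_{ij}],[m_{ji}]\big).$$

*The messages are* **balanced** *if, for every directed hyperlink,*

$$\alpha_{ij}(w_{ij})=\alpha_{ij}(w_i).\tag{1}$$

Agent $i$ can evaluate both sides of (1). We write $m^0$ for the messages that copy the corresponding coordinates of $z^0$.

**Theorem 7** *Let $z$ and $z^0$ be close enough to $z^*$, and let $m$ be balanced and close enough to $m^0$. Then, for every agent $i$, we have $G_a(w_i)=G_a(z)$ for all its coordinates $a$ in Problem 1, and $f(w_i)=f(z)$ in Problem 2.*

Proof: For a connected set $U$ of agents, let $w_U$ consist of $z_i$ for $i\in U$, and of $[m_{li}]$ for every hyperlink from $l\notin U$ to $i\in U$. All these points lie in the boxes of Lemma 5. We prove by induction on the size of $U$ that

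$$V_Z(w_U)=V_Z(w_i)$$

whenever $i\in U$ and $Z$ is either the set of coordinates of $i$ or a set $X_{li}$ with $l\notin U$. The theorem is the case in which $U$ contains all agents.

For one agent there is nothing to prove. Otherwise delete a hyperlink $ij$ inside $U$, leaving parts $U_1\ni i$ and $U_2\ni j$. Relative to this hyperlink, write $w_U=(x,y)$ and $w_{ij}=(x',y')$. Then $w_{U_1}=(x,y')$ and $w_{U_2}=(x',y)$.

Apply the hypothesis to $U_1$ with $Z=X_{ji}=Y$. With Lemma 4(a) and (1), it gives

$$\alpha(x,y')=\alpha(w_i)=\alpha(x',y').$$

Symmetrically, $\beta(x',y)=\beta(x',y')$. By Lemma 5, $V_X(w_U)=V_X(w_{U_1})$ and $V_Y(w_U)=V_Y(w_{U_2})$. Every $Z$ in the claim lies in $X$ or in $Y$, so the hypothesis for $U_1$ or $U_2$ completes the step. □

## 4 Belief Updating at the Covariance Rank

It remains to find balanced messages cheaply. By Lemma 4(b) and the implicit function theorem, (1) can be solved locally for $m_{ij}$:

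$$m_{ij}=\Phi_{ij}\big(z^0,\ z_i,\ (m_{li})_{l\text{ adjacent to }i}\big).$$

The map $\Phi$ is smooth, and its fixed points are balanced. Unlike a table, $\Phi_{ij}$ depends on the reverse message $m_{ji}$. This dependence is weak.

**Lemma 8** *For $z,z^0$ near $z^*$, the map $\Phi$ has a fixed point $m^*$ with $|m^*-m^0|=O(|z-z^0|)$. Moreover,*

$$\partial\Phi_{ij}/\partial m_{ji}=O\big(|z-z^0|+|m-m^0|\big).\tag{2}$$

Proof: Suppose $z=z^0$ and $m_{li}=m^0_{li}$ for all $l\neq j$. Then the choice $m_{ij}=m^0_{ij}$ makes $w_{ij}=w_i$, whatever $m_{ji}$ is. So $m^0$ is a fixed point when $z=z^0$, and the derivative in (2) vanishes there. Smoothness gives (2).

Let $h(ij)$ be the number of agents on the side of $i$. For $l\ne j$ we have $h(li)<h(ij)$. At $z=z^0$, $m=m^0$, the matrix $\partial_m\Phi$ is therefore strictly triangular when messages are ordered by $h$. Thus $I-\partial_m\Phi$ is invertible. The implicit function theorem gives a locally unique fixed point, which is smooth in $(z^0,z)$ and equals $m^0$ when $z=z^0$. □

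Fix an integer $q$ with $1\le q\le b$. It is the number of bits sent per coordinate in a round. Put

$$\gamma=2^qb^2,\qquad \delta=\gamma^{-3n},\qquad \|m\|=\max_{ij}\gamma^{-h(ij)}|m_{ij}|.$$

Note that $\gamma\|m\|\le|m|\le\gamma^n\|m\|$.

**Operation 9 (Refine)** *Both ends of each hyperlink know its current messages, and all agents know a radius $R$. In one round, each agent $i$ computes $\Phi_{ij}(m)$ for every neighbor $j$.*

*For each coordinate of $m_{ij}$, it divides the interval of radius $\gamma^{h(ij)}R$ around the current value into $2^q$ equal parts. It sends the index of the part nearest to the computed value. Both ends adopt the midpoint of that part.*

*Finally, $R$ is multiplied by $2^{-q}(1+1/b)$.*

When $q=1$, an agent only tells its neighbor whether each coordinate should go up or down.

**Lemma 10** *Let $\Phi$ have a fixed point $m^*$, and let `Refine` start with $\|m-m^*\|\le R$. Suppose that, on the ball of radius $R$ around $m^*$, the first derivatives of $\Phi$ are $O(1)$ and $\partial\Phi_{ij}/\partial m_{ji}=O(\gamma^{-n})$. If $b$ is large, then after $t\le b$ rounds,*

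$$|m-m^*|\le3\cdot2^{-qt}\gamma^nR.$$

Proof: In the weighted norm, dependence on a message $m_{li}$ with $l\neq j$ contributes $O(1/\gamma)$ to the Lipschitz constant of $\Phi$. Dependence on $m_{ji}$ contributes $O(\gamma^{-n}\gamma^{n-2})$. For large $b$, the Lipschitz constant is thus at most $2^{-q}/b$.

Suppose that $\|m-m^*\|$ is at most the current radius. Consider one coordinate, whose interval has radius $r$. The interval contains the corresponding coordinate of $m^*$, and the computed value is within $2^{-q}r/b$ of it. Moving the computed value to the nearest point of the interval does not increase this distance. Passing to the midpoint of its part adds at most $2^{-q}r$. So the new radius is again valid. The bound follows from $(1+1/b)^b<3$. □

**Operation 11 (UpdateAll)** *The agents round their inputs to a grid of spacing $\delta$ and broadcast the result $z^0$. They run `Refine` for $\lceil b/q\rceil$ rounds from $m=m^0$ and $R=\delta$. Agent $i$ outputs $G_a(w_i)$ for its coordinates $a$.*

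The sets $S_{ij}$ and the map $\Phi$ depend on the choice of a regular point $z^*$. For each grid cell, the agents agree beforehand on a choice that makes the operation defined and correct throughout that cell, if there is one. Otherwise they broadcast their inputs with $b+O(1)$ bits per coordinate. This suffices because the outputs are Lipschitz functions of $z$.

**Theorem 12** *`UpdateAll` solves Problem 1 on every input. On a regular input and for all large $b$, it takes $b/q+O(n)$ rounds and sends at most*

$$k_eb+O(q+\log b)$$

*bits in each direction of every hyperlink $e$. The threshold for $b$ is uniform on compact sets of regular inputs.*

Proof: Correctness holds by construction. We show that, for large $b$, the choice made at $z^*$ works for all cells in a fixed neighborhood of $z^*$. Uniformity then follows by compactness.

By Lemma 8, $\|m^0-m^*\|=O(\delta/\gamma)$, which is at most $\delta$. On the ball of radius $\delta$ around $m^*$ we have $|m-m^0|=O(\delta\gamma^n)$. So (2) supplies the hypothesis of Lemma 10. The final messages are within $3\varepsilon\gamma^{-2n}=o(\varepsilon)$ of $m^*$. By Theorem 7, the outputs have error $o(\varepsilon)$.

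The broadcast takes at most $n$ rounds and $O(\log(1/\delta))=O(q+\log b)$ bits. `Refine` sends $k_eq\lceil b/q\rceil$ bits in each direction. □

## 5 Further Savings for a Single Query

Applied to Problem 2, the same operation would send about $2(\ell_e-1)b$ bits over $e$. We can do better, because the answer is insensitive to first-order errors in all but one direction of each message. The agents find the whole message to half the precision, and then finish only one coordinate.

Since $f$ is a component of $\alpha_{ij}$, Lemma 4(b) gives a coordinate in $S_{ij}$ in which $f$ has nonzero derivative at $z^*$. Let $u_{ij}$ be its unit vector. Given messages $\tilde m$, restrict attention to messages $\tilde m_{ij}+s_{ij}u_{ij}$ with real $s_{ij}$, and keep only one component of (1):

$$f(w_{ij})=f(w_i).\tag{3}$$

Solving (3) locally for $s_{ij}$ defines a smooth map $s\mapsto\Psi(s)$, with parameters $z^0,z,\tilde m$. Agent $i$ can compute $\Psi_{ij}$.

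**Operation 13 (AnswerQuery)** *The agents broadcast $z^0$ as in `UpdateAll`. They run `Refine` with $\Phi$ for $\lceil b/(2q)\rceil$ rounds from $m=m^0$ and $R=\delta$, obtaining $\tilde m$.*

*They then run `Refine` with $\Psi$ for $\lceil b/(2q)\rceil$ rounds from $s=0$ and $R=\sigma$, where $\sigma=3\cdot2^{-b/2}\gamma^{-2n}$. Agent $i$ outputs $f(w_i)$.*

Cells for which no choice of $z^*$ works are handled as before.

We now drop the assumption that $f$ depends on both sides of every hyperlink. Run the operation on the smallest subtree that contains all agents on whose inputs $f$ depends, and forward the rounded answer outward. A hyperlink outside this subtree has $\ell_e=1$ and carries $b+O(1)$ bits. Deleting the outside agents removes only zero rows and columns from the other matrices $M_e$.

**Theorem 14** *`AnswerQuery` solves Problem 2 on every input. On a regular input and for all large $b$, it takes $b/q+O(n)$ rounds and sends at most*

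$$\ell_eb+O(q+\log b)$$

*bits in total over every hyperlink $e$. The threshold for $b$ is uniform on compact sets of regular inputs.*

Proof: Work in the subtree. Each direction carries $\ell_e-1$ coordinates in the first stage and one in the second, with $q\lceil b/(2q)\rceil$ bits per coordinate. This gives the count. It remains to show that the error is $o(\varepsilon)$ near a regular point.

*Convergence.* As in Theorem 12, $|\tilde m-m^*|\le\sigma$. Suppose that $z=z^0$, $\tilde m=m^0$ and $s_{li}=0$ for $l\ne j$. Then $s_{ij}=0$ solves (3), whatever $s_{ji}$ is. The proof of Lemma 8 therefore applies to $\Psi$. It gives a locally unique smooth fixed point $s^*(z^0,z,\tilde m)$, and

$$\partial\Psi_{ij}/\partial s_{ji}=O\big(|z-z^0|+|\tilde m-m^0|+|s|\big).$$

Since $m^*$ satisfies (3), $s^*$ vanishes when $\tilde m=m^*$. Hence $|s^*|=O(\sigma)$ and $\|s^*\|\le\sigma$. On the ball of radius $\sigma$ around $s^*$, the displayed derivative is $O(\delta+\sigma\gamma^n)=O(\gamma^{-n})$. By Lemma 10, the second stage ends within $9\varepsilon\gamma^{-n}$ of $s^*$.

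*Accuracy of the fixed point.* At $m^*$, all the values $f(w_i)$ and $f(w_{ij})$ equal $f(z)$, by Theorem 7 and (1). At the messages defined by $s^*$, they have a common value $f(z)+g$, by (3). These messages are $m^*+\Delta$ with $|\Delta|=O(\sigma)$. We show that $g=O(\sigma^2)$.

Let $w_j^*$ and $w_{ij}^*$ be the input vectors formed from $m^*$. Apply Lemma 5 with $(x,y)=w_j^*$ and $(x',y')=w_{ij}^*$, for which $x=x'$. It gives

$$f_{X_{ij}}(w_j^*)=\lambda_{ij}\,f_{X_{ij}}(w_{ij}^*)$$

for a scalar $\lambda_{ij}$. Both points are within $O(\delta)$ of $z^0$, and $f_{X_{ij}}$ is bounded away from zero there. Thus $\lambda_{ij}=1+O(\delta)$.

Put $v_{ij}=f_{S_{ij}}(w_{ij}^*)\cdot\Delta_{ij}$. Taylor expansion gives

$$g=v_{ij}+v_{ji}+O(\sigma^2)\quad\text{for each hyperlink},$$

$$g=\sum_{i\text{ adjacent to }j}\lambda_{ij}v_{ij}+O(\sigma^2)\quad\text{for each agent }j.$$

This is a square linear system in $g$ and the $v_{ij}$.

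Consider its homogeneous form with all $\lambda_{ij}=1$. A tree has one more node than edges, so subtracting the hyperlink equations from the sum of the agent equations gives $g=0$. Then $v$ is a circulation on a tree, so $v=0$. The system is therefore invertible, and its inverse stays bounded when the $\lambda_{ij}$ are near 1. Hence $g=O(\sigma^2)=o(\varepsilon)$. □

## 6 Optimality of the Operations

The first two results show that a protocol which sends appreciably fewer bits almost always fails. Let $z$ have any probability density on $\Omega$. Let $d_b$ be any sequence tending to infinity, and take any randomized protocol for each $b$.

**Theorem 15** *In Problem 1, fix a direction of a hyperlink $e$. The probability that the outputs are correct and at most $k_eb-d_b$ bits cross $e$ in that direction tends to zero.*

Proof: It suffices to find, around each regular point, a box $W$ in which the event has Lebesgue measure tending to zero, uniformly over deterministic protocols. Indeed, countably many such boxes cover almost all inputs, and we may average over the random choices.

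Let the direction be from $X$ to $Y$. Choose $S,T$ as in Lemma 4. Choose $W$ so that $x_S\mapsto G_T(x,y)$ is injective on it, with Jacobian determinant bounded away from zero.

Fix $y$ and the coordinates of $x$ outside $S$. The bits received by side $Y$ determine its estimate of $G_T$. There are at most $2^{k_eb-d_b+1}$ strings of the permitted lengths. Each yields a correct estimate on a set of $x_S$ of measure $O(\varepsilon^{k_e})$. By Fubini's theorem, the event has measure $O(2^{-d_b})$ in $W$. □

Counting outputs is not enough for a single query, whose answer has only $b$ bits. We use the following estimate of Hörmander [6].

> Let $\psi(u,v)$ be smooth and real on a neighborhood of the support of a smooth, compactly supported function $a(u,v)$, where $u,v\in\mathbb R^\ell$. If $\det\psi_{uv}\ne0$ on that support, then the operator with kernel $a\,e^{i\psi/\varepsilon}$ has $L^2$ norm $O(\varepsilon^{\ell/2})$.

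The constant is uniform over smooth families with parameters in a compact set. The bound also holds in higher dimensions if a fixed $\ell\times\ell$ minor of $\psi_{uv}$ is nonzero on the support: freeze the other coordinates and apply Cauchy-Schwarz to them.

**Theorem 16** *In Problem 2, fix a hyperlink $e$. The probability that the outputs are correct and at most $\ell_eb-d_b$ bits cross $e$ in total tends to zero.*

Proof: Write $\ell=\ell_e$. As before, we work with deterministic protocols near a regular point $z^*$. For a constant $c$, consider the phase

$$\psi\big((s,x),(t,y)\big)=st\,\big(f(x,y)-c\big).$$

For $s,t\ne0$, its mixed Hessian is, up to scaling rows and columns, the matrix $M_e$ with $f-c$ in the corner. So a fixed $\ell\times\ell$ minor is nonzero for $z$ in a small box $W'$ around $z^*$ and $c$ in a small closed interval $J$ around $f(z^*)$. Choose a box $W$ around $z^*$ whose closure lies in $W'$ and is mapped by $f$ into the interior of $J$.

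We claim that for every $\eta>0$ there is $C_\eta$ such that, for all rectangles $A\times B\subseteq W$ and all $c\in J$,

$$\big|\{z\in A\times B:\ |f(z)-c|\le2\varepsilon\}\big|\le\eta|A||B|+C_\eta\,\varepsilon^{\ell/2}\sqrt{|A||B|}.\tag{4}$$

Take $\varphi(r)=\int g(\tau)e^{i\tau r}d\tau$, with $g$ smooth and compactly supported, such that $\varphi\ge0$ everywhere and $\varphi\ge1$ on $[-2,2]$. A rescaled squared modulus of the Fourier transform of a bump function will do. The left side of (4) is at most $\int_{A\times B}\varphi((f-c)/\varepsilon)$.

Split $g=g_0+g_1$ smoothly, with $\int|g_0|\le\eta$ and with $g_1$ compactly supported away from 0. The part $g_0$ contributes at most $\eta|A||B|$. For the other part, let $\chi$ be a bump function in $(1,2)$ with integral 1. Then

$$\int g_1(\tau)e^{i\tau(f-c)/\varepsilon}d\tau=\iint\chi(s)\,s\,g_1(st)\,e^{i\psi/\varepsilon}\,dt\,ds.$$

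Multiply the amplitude by a smooth cutoff in $z$ that equals 1 on $W$ and is supported in $W'$. Apply Hörmander's estimate to the indicator functions of $[1,2]\times A$ and $[-t_0,t_0]\times B$, where $t_0$ bounds the support of $g_1$. This proves (4).

Now let $A\times B$ be the rectangle in $W$ of a complete transcript on $e$. On it, the outputs at the two ends of $e$ are functions $o_1(x)$ and $o_2(y)$. For $c\in\varepsilon\mathbb Z$, put

$$A_c=\{x\in A:\ c\le o_1(x)<c+\varepsilon\},\qquad B_c=\{y\in B:\ |o_2(y)-c|\le3\varepsilon\}.$$

Every input with correct outputs lies in some $A_c\times B_c$ with $|f-c|\le2\varepsilon$. For large $b$, such a $c$ belongs to $J$.

The sets $A_c$ are disjoint, and each $y$ lies in at most seven sets $B_c$. Sum (4) over $c$ and apply Cauchy-Schwarz. The correct inputs of this transcript have measure at most

$$\eta|A||B|+C_\eta\,\varepsilon^{\ell/2}\sqrt{7|A||B|}.$$

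There are at most $2^{\ell b-d_b}$ complete transcripts of the permitted lengths, and their rectangles are disjoint. By Cauchy-Schwarz again, the event has measure at most

$$\eta|W|+C_\eta\sqrt{7|W|}\;2^{-d_b/2}$$

in $W$. Let $b\to\infty$, and then $\eta\to0$. □

The leading terms in Theorems 12 and 14 are thus exact. With $t$ rounds, for $t$ above a constant multiple of $n$, those theorems leave an excess of $O(b/t+\log b)$ bits. The term $b/t$ is needed even in a very small network.

Let two agents share independent uniform binary variables $Q$ and $Z$, with states 1 and 2. The first agent's evidence has relative likelihood $x_Q$ if $Z=1$, and 1 otherwise. The second agent's has relative likelihood $y_Q$ if $Z=2$, and 1 otherwise. The posterior odds on $Q$ are

$$f=\frac{x_1+y_1}{x_2+y_2},\qquad x,y\in(1,2)^2.\tag{5}$$

At a point with $f=c$, both $f_X^\perp$ and $f_Y^\perp$ are spanned by $(c,1)$. The value of $f$ is unchanged when $x$ and $y$ move independently in that direction. Hence $\rho=0$ and $\ell_e=2$.

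**Theorem 17** *Suppose that a deterministic protocol answers the query (5) correctly on every input, using $t$ alternating messages. On a uniform input, its expected number of bits is at least*

$$2b+\frac{b}{2t}-O(1).$$

Proof: Put $c=f(x,y)$ and $v=x_1-cx_2=cy_2-y_1$. The point $p=(c,v)$ is the intersection of a line known to the first agent with a line known to the second. It has bounded support and bounded density. In this proof, $H$ denotes entropy, $h$ differential entropy and $I$ mutual information. We may assume that the expected length is finite.

Let $\Pi_j$ be the first $j$ messages and $A\times B$ their rectangle. Put

$$a_j=-\mathbb E\log|A|,\qquad a'_j=-\mathbb E\log|B|,\qquad D=H(\Pi_t\mid p).$$

Then $H(\Pi_j)=a_j+a_j'$ and $H(\Pi_j\mid p)\le D$.

On a final rectangle, one output depends only on $x$ and the other only on $y$. Both are correct, so $c$ varies by $O(\varepsilon)$ there. By the two formulas for $v$, so does $v$. Therefore $I(\Pi_t;p)\ge2b-O(1)$, and

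$$H(\Pi_t)\ge2b+D-O(1).\tag{6}$$

Next fix any rectangle $A\times B$ of positive measure. Draw $x\in A$ and $y,y'\in B$ uniformly and independently. Let $p=(c,v)$ and $p'=(c',v')$ come from $(x,y)$ and $(x,y')$. Given $x$, the values $c,c'$ are independent, with densities at most $4/|B|$. Hence

$$h(x,c,c')\ge\log|A|+2\log|B|-O(1),\qquad \mathbb E\log|c-c'|\ge\log|B|-O(1).$$

The map $(x,c,c')\mapsto(p,p')$ is injective where $c\neq c'$, and has Jacobian $|c-c'|$. On this rectangle, therefore,

$$2h(p)\ge h(p,p')\ge\log|A|+3\log|B|-O(1).$$

Averaging over the rectangles of $\Pi_j$ gives $2I(\Pi_j;p)\le a_j+3a_j'+O(1)$. Also $I(\Pi_j;p)\ge a_j+a_j'-D$. These two inequalities, and the same argument with the agents exchanged, give

$$|a_j-a_j'|\le2D+O(1).$$

Each message changes only one of $a_j$ and $a_j'$. It therefore adds at most $4D+O(1)$ to their sum, and $H(\Pi_t)\le t(4D+O(1))$. By (6), $D\ge b/(2t)-O(1)$. Substitute this into (6), and use that the expected length is at least $H(\Pi_t)$. □

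So no fixed number of passes attains the optimal rate for every query. Sampling two points on one line is a device from the study of common information [4]. Gains from unbounded interaction are known for discrete sources [9].

## 7 Comparison with Propagation over Linkages

We can now measure `UpdateBelief` against all protocols. Write $\#L$ for the number of configurations of a set $L$ of variables.

**Corollary 18** *Let $P_0$ be uniform, and let each of two agents hold private positive tables on all cliques of its junction tree. Suppose both trees reduce, as in [15], to the same linkage tree on exactly the shared variables, with linkages $L_j$ and sepsets $R_j$. Then*

$$k_e=\sum_j\#L_j-\sum_j\#R_j-1.$$

Proof: Call the right side $d$. Let $\mathcal F$ be the space of sums of functions of single linkages. By the running intersection property, it has dimension $d+1$.

Each linkage lies in a clique of each agent, so $\mathcal F$ lies in the span of either agent's functions $t_a$. Covariance is positive definite on $\mathcal F$ modulo constants. Hence $k_e\ge d$.

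Summing out the first agent's private variables leaves a product of linkage tables, whose logarithm lies in $\mathcal F$. Up to a term in $x$ alone, $G$ thus depends on $x$ through $d$ smooth functions. Hence $k_e\le d$. □

In this situation, linkage tables are optimal except for the entries implied by normalization and by agreement on sepsets. The example in [15] has three linkages of five binary variables, with 96 entries in all. If its sepsets have two and three variables, the exact rate is 83.

When the two sides differ in structure, one pass in each direction can be exponentially wasteful. Let $P_0$ be uniform on two groups $I_1,I_2$ of $s$ shared binary variables each. The first agent holds a private table on $I_1$ and soft evidence on each variable of $I_2$. The second agent holds the reverse. The covariance has two diagonal blocks of rank $s$, so $k_e=2s$.

Now suppose that the first agent speaks only once, before hearing anything, in a protocol that is correct on all inputs. Its message determines $G_Y(x,y)$ within $\varepsilon$ for every $y$. By integration, it determines $G(x,y)-G(x,y^0)$ within $O(\varepsilon)$ for a fixed $y^0$. Exponentiating, and interpolating in the likelihoods on $I_1$, recovers the agent's normalized table within $O(\varepsilon)$. Some messages must therefore have $(2^s-1)b-O(1)$ bits, however they are encoded. The same holds for the second agent. For $s=10$, a scheme that collects and then distributes needs a rate of at least 1023 in its first pass, while the optimum is 20.

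The results have limits. They are asymptotic in $b$, and the threshold depends on how well conditioned the input is. The protocols remain correct at nonregular inputs, but we have not determined the cost there, or the worst case over all of $\Omega$. We have also not found the rate for an arbitrary list of queries. Finally, the savings are paid for in rounds and in local computation, since each agent evaluates the public model under virtual evidence. This is the exchange of computation for traffic that linkages began, and the ranks $k_e$ and $\ell_e$ say exactly how far it can go.
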